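# Optimal Mean Estimation without a Variance beyond the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ samples in $\mathbb R^d$ whose one-dimensional marginals have central moments of order $1+\alpha$ at most one, where $0<\alpha\le1$. Cherapanamjeri, Tripuraneni, Bartlett and Jordan found the optimal confidence radius for the mean in the Euclidean norm. We find it, up to constants, in every symmetric norm, every unitarily invariant matrix norm and every norm of cotype 2. With failure probability $\delta$ and a fraction $\eta$ of corrupted samples, the radius is
$$\frac{\mathbb E\|G\|}{\sqrt n}+\frac{\Gamma}{n^{\alpha/(1+\alpha)}}+\rho\Big(\frac{\log 1/\delta}{n}+\eta\Big)^{\frac{\alpha}{1+\alpha}}.$$
Here $G$ is a standard Gaussian vector, $\rho$ is the Lipschitz constant of the norm, and $\Gamma$ is explicit. The sample size may be far below $d$. For an arbitrary norm and $n\gtrsim d$, we give a chaining bound that is tight up to a logarithmic factor. Finally, we prove that without a variance no metric functional can give the rate in every norm, in contrast with the case $\alpha=1$.

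## 1 Introduction

How accurately can a mean be estimated when the data have no variance and the error is measured in a general norm? We write $|\cdot|$ for the Euclidean norm and study the following problem.

**Problem.** Let $X_1,\dots,X_n\in\mathbb R^d$ be iid with mean $\mu$, and suppose that for a known $\alpha\in(0,1]$,
$$\forall\,|v|=1:\quad \mathbb E|\langle v,X_i-\mu\rangle|^{1+\alpha}\le1.\tag{MC}$$
An adversary inspects the sample and replaces at most $\eta n$ points. Given a norm $\|\cdot\|$, find the infimum $\mathfrak R=\mathfrak R(n,\delta,\eta)$ of the radii $t$ for which some estimator always satisfies $\mathbb P\{\|\hat\mu-\mu\|>t\}\le\delta$.

We use the notation
$$p=1+\alpha,\qquad q=\frac{1+\alpha}{\alpha},\qquad \frac1r=\frac12-\frac1q,\qquad\frac1\beta=\frac12+\frac1q,$$
$$\rho=\max_{|x|=1}\|x\|,\qquad \zeta=\Big(\frac{\log1/\delta}{n}+\eta\Big)^{1/q}.$$
When $\alpha=1$ we have $r=\infty$, and $\ell_r$ sums are maxima. The vector $G$ is standard Gaussian, and $\|\cdot\|_{S_r}$ is the Schatten norm. Constants $c,C$ depend only on $\alpha$. Throughout, $\delta\le1/100$, $\eta\le c$ and $n\ge C\log1/\delta$.

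In the Euclidean norm, [CTBJ20] showed that $\mathfrak R\asymp\sqrt{d/n}+(d/n)^{1/q}+\zeta$. The first and last terms have natural counterparts in any norm, namely $\mathbb E\|G\|/\sqrt n$ and $\rho\zeta$. The middle term is the joint price of high dimension and infinite variance. It dominates the first term for large $n$, and to our knowledge no counterpart of it was known.

This raises two questions. What replaces $d^{1/q}$ in other norms? And is it determined by the metric geometry of the functionals that define the norm, as $\mathbb E\|G\|$ is?

We answer the first question for three families.

* **(V) Symmetric norms.** Here $\|x\|=\Phi(x)$, where $\Phi$ is a norm invariant under permutations and sign changes. Put $N=d$ and $h_i=\log(ed/i)$.
* **(M) Unitarily invariant norms** on $D\times N$ matrices, $D\ge N$. Here $\|x\|$ is a symmetric norm $\Phi$ of the singular values, and $|x|$ is the Frobenius norm. Put $h_i=D$.
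* **(C) Norms of cotype 2** with constant $\kappa$. This means $\sum\|x_i\|^2\le\kappa^2\,\mathbb E\|\sum g_ix_i\|^2$ for independent standard Gaussians $g_i$. Hilbertian norms and subspaces of $L_1$ have $\kappa=O(1)$. Put $h_1=0$.

In cases (V) and (M) set $\kappa=1$. Define
$$\Gamma=\max_{\|a\|_r\le1}\Phi\big((a_ih_i^{1/q})_{i\le N}\big)\ \text{ in (V) and (M)},\qquad \Gamma=\max_{\|A\|_{S_r}\le1}\mathbb E\|AG\|\ \text{ in (C)},$$
$$\Delta=\frac{\mathbb E\|G\|}{\sqrt n}+\frac{\Gamma}{n^{1/q}}+\rho\zeta .$$

**Theorem 1.** *In each of the three cases, if $n\ge C(h_1+\log1/\delta)$, there is an estimator with $\|\hat\mu-\mu\|\le C\kappa\Delta$ with probability at least $1-\delta$. In (V) and (M), a single estimator achieves this for all $\Phi$ simultaneously.*

**Theorem 2.** *Under the same assumptions, $\mathfrak R\ge c\Delta$.*

These theorems contain the Euclidean rate and have the following consequences.

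* **A phase transition in the norm.** For $\ell_s$ with $s$ fixed, $\Gamma$ is of order $d^{1/s-1/r}$ when $s<r=2(1+\alpha)/(1-\alpha)$. For every $s\ge r$ it equals $(\log ed)^{1/q}$.
* **A dimension-free Euclidean rate.** If $\mathbb E|\langle v,X-\mu\rangle|^p\le(v^\top\Sigma v)^{p/2}$ for a known $\Sigma$, the optimal Euclidean radius is of order
$$\sqrt{\operatorname{tr}\Sigma/n}+\big(\operatorname{tr}(\Sigma^{q/2})/n\big)^{1/q}+\|\Sigma\|_{\rm op}^{1/2}\zeta .$$
The two occurrences of $d$ in [CTBJ20] thus become different spectral quantities.
* **Sparse and matrix norms.** For the Euclidean norm of the $l$ largest coordinates, $\Gamma\asymp(l\log(ed/l))^{1/q}$. For the operator norm, $\Gamma=D^{1/q}$.
* **Finite variance.** At $\alpha=1$ we obtain the high-probability rate in all $\ell_s$ norms for $n\ge C\log(d/\delta)$. This answers, in that range, a question left open in [ACHLZ26].

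We next turn to an arbitrary norm, written $\|x\|=\max_{t\in T}|\langle t,x\rangle|$ with $T$ compact. We use Talagrand's functional
$$\gamma_{q,\beta}(T)=\inf\ \sup_{t\in T}\Big(\sum_{k\ge0}\big(2^{k/q}\operatorname{dist}(t,T_k)\big)^\beta\Big)^{1/\beta}.$$
Distances are Euclidean, and the infimum is over sets with $T_0=\{0\}$, $0\in T_k$ and $\#T_k\le2^{2^k}$.

**Theorem 3.** *For every norm and $n\ge C(d+\log1/\delta)$,*
$$c\Big(\frac{\gamma_{q,\beta}(T)}{(\log2d)^{1/\beta}\,n^{1/q}}+\rho\zeta\Big)\le\mathfrak R\le C\Big(\frac{\gamma_{q,\beta}(T)}{n^{1/q}}+\rho\zeta\Big).$$
*The upper bound is false for every exponent larger than $\beta$.*

At $\alpha=1$, the majorizing measure theorem gives $\gamma_{2,1}(T)\asymp\mathbb E\|G\|$, and the upper bound is tight for every norm. For $\alpha<1$ no theorem of that kind exists, so the second question has a negative answer.

**Theorem 4.** *Let $\alpha<1$ and $K>0$. There are finite sets $T,T'$ and a bijection between them that preserves lengths and changes distances by a factor of at most $8$, such that the associated norms satisfy*
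$$\mathfrak R_{T'}(n,\tfrac1{100},0)\ge K\,\mathfrak R_T(n,\tfrac1{100},0)\quad\text{for all large }n.$$

The exact rate outside our three families remains open. Unlike the estimator of [CTBJ20], ours do not run in polynomial time.

There are two obstacles to the upper bounds. First, adding up the optimal errors of the links in a chain gives $\gamma_{q,1}$, which is too large even for ellipsoids. We show that a distribution obeying (MC) cannot be extremal at many sample sizes at once, and this improves the exponent $1$ to $\beta$. Second, when $n\ll d$ there are too many directions for a union bound. We handle these by clipping along a small dictionary before taking medians.

For the lower bound, distributions with rare spikes suffice in (M) and (C), but they miss the logarithms in (V). There we hide a planted coordinate inside each Gaussian spike.

## 2 Related Work

The univariate rate is due to [BCL13, DLLO16], and its sharp constants are studied in [PZ26]. The closest work is [CTBJ20], which treats the Euclidean norm. Regression without a variance is studied in [TLSJ26]. The Banach space bounds of [WCMR24] assume a moment of $\|X-\mu\|$ rather than of the marginals.

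Estimators for general norms begin with [LM19]; see also [DL22]. Their guarantees involve the expected error of the sample mean. Under (MC) that error can be of order $\sqrt d\,n^{-1/q}$ already in the Euclidean norm. For identity covariance, [ACHLZ26] determine the expected risk in all $\ell_s$ norms and the high-probability risk in $\ell_\infty$. Bartl and Mendelson [BM25] combine univariate estimators with generic chaining under finite variance. The estimator in Theorem 3 follows their scheme, and our contribution there is the analysis.

We use several classical ideas. Lemma 1 is a case of Maurey's factorization theorem [Mau74], and the truncation that it yields is related to the cores of [SCV18]. Lemma 9 is the argument of [LM19]. The reduction of (C) to Hilbertian norms is a domination argument in the style of Pietsch. The functionals $\gamma_{q,\beta}$ are from [Tal21]. Lemma 6 extends the spike construction of [CTBJ20], and the use of two posterior samples also comes from that paper.

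## 3 Algorithm

We describe the estimator for (V) and (M). The other estimators reuse its parts.

Let $x_1^*\ge\dots\ge x_N^*$ be the ordered absolute coordinates or the singular values of $x$, and put $|x|_{(l)}=(\sum_{i\le l}x_i^{*2})^{1/2}$. There is a set $V_l$ of unit vectors that are $l$-sparse, or of rank at most $l$, with
$$\#V_l\le e^{11lh_l},\qquad |x|_{(l)}\le2\max_{v\in V_l}\langle v,x\rangle.\tag1$$
In (V), take a $1/2$-net on each support. In (M), take a $1/4$-net of size at most $36^{(D+N+1)l}$ [CP11, Lemma 3.1], and use $|x|_{(2l)}\le\sqrt2|x|_{(l)}$.

Let the dictionary $\mathcal A$ be the coordinate basis in (V) and $V_1$ in (M). For each $v\in V_l$ fix an expansion $v=\sum_{u\in\mathcal A}c_u(v)u$ with $\sum_u|c_u(v)|\le2\sqrt l$. In (M) this exists by (1) and duality, because $v$ has nuclear norm at most $\sqrt l$.

Let $k_0$ be the least integer with $2^{k_0}\ge\log(1/\delta)+\eta n$, and $k_1$ the largest with $2^{k_1}\le n/128$. Then $k_0\le k_1$ and $(2^{k_0}/n)^{1/q}\le2\zeta$. The map $l\mapsto lh_l$ is increasing. Let $l_k$ be the largest $l\le N$ with $lh_l\le2^k$. If there is none, put $l_k=0$ and $V_0=\{0\}$.

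The estimator has three stages. We write $\tilde X_i$ for the observed points.

1. **Bucket estimates.** For $k_0\le k\le k_1$, split the first $2^{k_1+7}$ points into $2^{k+7}$ buckets of size $2^{k_1-k}$. Let $\hat\ell_k(v)$ be the median of the bucket means of $\langle v,\tilde X_i\rangle$.

2. **Clipped estimates.** For $u\in\mathcal A$, let $z_u$ be the median of the $\langle u,\tilde X_i\rangle$, rounded to the nearest integer. For each $l$ with $lh_l>2^{k_1}$, put $\tau=18\sqrt{n/h_l}$ and let $\psi_z$ be the projection onto $[z-\tau,z+\tau]$. For $v\in V_l$ set
$$\tilde\ell_l(v)=\operatorname*{median}_{i\le n}\ \sum_{u\in\mathcal A}c_u(v)\,\psi_{z_u}(\langle u,\tilde X_i\rangle).$$

3. **Fitting.** Return a minimizer of
$$F(x)=\Bigg\|\bigg(\max_{v\in V_{l_k}}\frac{|\hat\ell_k(v)-\langle v,x\rangle|}{(2^k/n)^{1/q}}\bigg)_{k_0\le k\le k_1}\Bigg\|_r+\max_{l:\,lh_l>2^{k_1}}\ \max_{v\in V_l}\frac{|\tilde\ell_l(v)-\langle v,x\rangle|}{\sqrt{lh_l/n}}.$$

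Elsewhere we use a simpler form of fitting. If numbers $\ell(v)$ are within $\epsilon$ of $\langle v,\mu\rangle$ on a set $V$, then a minimizer $x$ of $\sup_V|\ell(v)-\langle v,x\rangle|$ satisfies $\sup_V|\langle v,x-\mu\rangle|\le2\epsilon$.

## 4 Proof Overview

This section states the lemmas behind Theorem 1. Their proofs are in the Appendix. The first says that (MC) becomes a covariance bound after a random rescaling.

**Lemma 1.** *If $X$ satisfies (MC), then $X-\mu=wY$, where $w=w(X)\ge0$, $\|w\|_{L_r}\le\sqrt2$, and $\mathbb E\langle v,Y\rangle^2\le2|v|^2$ for all $v$.*

Let $b(m)=\sup_{|v|=1}\mathbb E|\frac1m\sum_{i\le m}\langle v,X_i-\mu\rangle|$. The moment inequality used in [CTBJ20] gives $b(m)\le2m^{-1/q}$, and for each $m$ some distribution attains this order. The next lemma shows that one distribution can do so at only boundedly many dyadic scales.

**Lemma 2.** *Under (MC), $\big\|(2^{j/q}b(2^j))_{j\ge0}\big\|_r\le C$.*

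Medians of means adapt to the unknown function $b$, so they inherit this summability.

**Lemma 3.** *Fix sets $W_k\subset\mathbb R^d$ with $\#W_k\le e^{14\cdot2^k}$. There is a sequence $\Lambda$ with $\|\Lambda\|_r\le C$ such that, with probability at least $1-\delta/2$,*
$$|\hat\ell_k(v)-\langle v,\mu\rangle|\le\Lambda_k(2^k/n)^{1/q}|v|\qquad(k_0\le k\le k_1,\ v\in W_k).$$

Lemma 1 also shows that most of the sample has bounded covariance. For the largest sets of directions, we can afford to treat the rest as corrupted.

**Lemma 4.** *In (V) and (M), if $n\ge C(h_1+\log 1/\delta)$, then with probability at least $1-\delta/2$,*
$$|\tilde\ell_l(v)-\langle v,\mu\rangle|\le C\sqrt{lh_l/n}\qquad(lh_l>2^{k_1},\ v\in V_l).$$

Lemmas 3 and 4 give $F(\mu)\le C$, which controls the entire ordered profile of $\hat\mu-\mu$. Its largest entries produce the term $\rho\zeta$. Its smallest entries produce the Gaussian term, and those in between produce $\Gamma n^{-1/q}$.

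## 5 Lower Bound

We prove Theorem 2 using three standard facts. For independent centered variables, the von Bahr–Esseen inequality [BE65] gives
$$\mathbb E\Big|\sum Z_i\Big|^p\le2\sum\mathbb E|Z_i|^p.\tag2$$
For a centered Gaussian vector $Z$, Anderson's inequality gives $\mathbb P\{\|Z+x\|\ge t\}\ge\mathbb P\{\|Z\|\ge t\}$. The Gaussian Poincaré and Paley–Zygmund inequalities give
$$\mathbb E\|Z\|^2\le3(\mathbb E\|Z\|)^2,\qquad\mathbb P\{\|Z\|\ge\tfrac12\mathbb E\|Z\|\}\ge\tfrac1{12}.\tag3$$

The first and last terms of $\Delta$ come from familiar constructions.

**Lemma 5.** *In every norm, $\mathfrak R\ge c(\mathbb E\|G\|/\sqrt n+\rho\zeta)$.*

*Proof.* The law $\mathcal N(\mu,I)$ satisfies (MC). Under the prior $\mu\sim\mathcal N(0,I)$, the posterior is Gaussian with covariance $I/(n+1)$. Anderson's inequality and (3) give the first term.

For the second, take $|x|=1$ with $\|x\|=\rho$. Let $X$ equal $\pm\epsilon^{-1/p}x/2$ with probability $\epsilon$, and zero otherwise. Both laws satisfy (MC), and their means are $\rho\epsilon^{1/q}$ apart. For $\epsilon=\log(1/\delta)/4n$, both produce the zero sample with probability at least $\sqrt\delta>2\delta$. For $\epsilon=\eta/2$, the adversary can produce the zero sample with probability at least $1/2$. ∎

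**Lemma 6.** *In every norm, $\mathfrak R\ge c\,n^{-1/q}\,\mathbb E\|AG\|$ whenever $\|A\|_{S_r}\le1$.*

*Proof.* For $\alpha=1$ this follows from Lemma 5, so let $r<\infty$. In law, $AG=\sum a_ig_iu_i$ with $u_i$ orthonormal and $\|a\|_r\le1$. Draw the $g_i$ once, as a prior, and sample from
$$X=c_0n^{1/p}\sum_i\xi_ia_ig_iu_i,\qquad\xi_i\sim\text{Bernoulli}(1/2n)\text{ independent}.$$
The mean is $\frac{c_0}2n^{-1/q}\sum a_ig_iu_i$. Since $1/p=1/r+1/2$, (2) and Hölder's inequality give
$$\mathbb E|\langle v,X-\mu\rangle|^p\le2c_0^p\,\|(a_ig_i)\|_r^p\,|v|^p.$$
So for small $c_0$, (MC) holds with prior probability at least $0.99$.

Let $J$ be the set of indices for which $\xi_i=0$ in every sample. It contains each index independently with probability at least $1/2$. Given $J$ and $(g_i)_{i\notin J}$, the data carry no information about $(g_i)_{i\in J}$.

Write $S_J=\sum_{i\in J}a_ig_iu_i$. A uniformly random set $J_0$ has the same law as its complement. Anderson's inequality and the triangle inequality therefore give
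$$\mathbb P\{\|S_J\|\ge t/2\}\ge\mathbb P\{\|S_{J_0}\|\ge t/2\}\ge\tfrac12\mathbb P\{\|AG\|\ge t\}.$$
By (3) and Anderson's inequality again, every estimator errs by at least $\frac{c_0}8n^{-1/q}\mathbb E\|AG\|$ with probability at least $1/24$. This exceeds $0.01+\delta$. ∎

For $\ell_\infty$ and $\alpha<1$, Lemma 6 gives only order $n^{-1/q}$. The next construction supplies the missing logarithms.

Take orthogonal subspaces $E_i$ and weights $a_i\ge0$ with $\|a\|_r\le1$. Let $\Theta_i$ be a subset of the Euclidean unit ball of $E_i$ with $16\le\#\Theta_i\le e^{2n}$, and put $\epsilon_i=(\log\#\Theta_i)/2n$. Draw independent uniform $\theta_i\in\Theta_i$, and sample from
$$X=\tfrac18\sum_ia_i\epsilon_i^{-1/p}\xi_i(\theta_i+G_i),\qquad\text{so that}\quad\mu=\tfrac18\sum_ia_i\epsilon_i^{1/q}\theta_i .$$
Here $\xi_i\sim\text{Bernoulli}(\epsilon_i)$, $G_i$ is standard Gaussian in $E_i$, and all these variables are independent.

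**Lemma 7.** *These laws satisfy (MC). Let $\theta'$ be a sample from the posterior, with associated mean $\mu'$. The events $\{\theta_i\ne\theta_i'\}$ are independent, and each has probability at least $1/2$. Every estimator satisfies*
$$\mathbb P\{\|\hat\mu-\mu\|\ge t/2\}\ge\tfrac12\mathbb P\{\|\mu-\mu'\|\ge t\}.$$

*Proof.* Let $v_i$ be the projection of $v$ onto $E_i$. After centering, the $i$th term of $\langle v,X\rangle$ has $L_p$ norm at most $a_i|v_i|/2$. Now (2) and Hölder's inequality give (MC).

The prior and the likelihood factor over $i$, which gives independence. In one sample, the divergence of the $i$th component from its law at $\theta_i=0$ is at most $\epsilon_i/2$. The data thus carry at most $\frac14\log\#\Theta_i$ nats about $\theta_i$. Fano's inequality gives $\mathbb P\{\theta_i'\ne\theta_i\}\ge1/2$. The last claim holds because $\mu$ and $\mu'$ are exchangeable given the data. ∎

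In case (V) with $d\ge256$, choose disjoint groups of coordinates $I_i$, for $i\le d/256$, of sizes $\lceil\sqrt{d/i}\rceil$. Then $\#I_i\ge16$ and $\log\#I_i\ge h_i/4$. For nonincreasing $y\ge0$, cutting $y$ into consecutive pieces gives
$$\Phi(y)\le512\,\Phi\big((y_i)_{i\le d/256}\big).\tag4$$

*Proof of Theorem 2.* By Lemma 5, only the term $\Gamma n^{-1/q}$ remains. Case (C) is Lemma 6.

In case (M), apply Lemma 6 to the map $x\mapsto D^{-1/r}x\operatorname{diag}(a)$, whose $S_r$ norm is $\|a\|_r$. By Lemma 8 below, $\mathbb E\|AG\|\ge cD^{1/q}\Phi(a)$.

In case (V), if $d<256$ then $\Gamma\le C\rho$, and Lemma 5 suffices. Otherwise take a maximizer $a$ in the definition of $\Gamma$. By the rearrangement inequality and majorization, we may take it nonnegative and nonincreasing. Apply Lemma 7 with $\Theta_i$ the coordinate vectors of $I_i$.

Whenever $\theta_i\neq\theta_i'$, the vector $\mu-\mu'$ has an entry of size $y_i=a_i\epsilon_i^{1/q}/8$ in $I_i$. For any set of indices, either the set or its complement carries at least half of $\Phi(y)$. Hence $\|\mu-\mu'\|\ge\Phi(y)/2$ with probability at least $1/2$. Finally, (4) gives $\Phi(y)\ge c\Gamma n^{-1/q}$. ∎

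## A Auxiliary Results

*Proof of Lemma 1.* Assume $\mu=0$. For $p=2$ take $w=1$. For $p<2$, consider $H(M)=\mathbb E(X^\top MX)^{p/2}$ on positive semidefinite matrices. Let $\operatorname{tr}M=1$, and let $g\sim\mathcal N(0,M)$ be independent of $X$. Integrating in both orders gives
$$\tfrac2\pi H(M)\le\mathbb E|\langle g,X\rangle|^p\le\mathbb E|g|^p\le1.\tag5$$
The function $H$ is continuous, so it has a maximizer $M$ among matrices of trace one. Put $S=X^\top MX$. For a unit vector $v$ and $t>0$, maximality and homogeneity give
$$H(M+tvv^\top)\le(1+t)^{p/2}H(M)\le(1+pt/2)H(M).$$
Subtract $H(M)$, divide by $t$, and let $t\downarrow0$. By monotone convergence,
$$\mathbb E\big[S^{p/2-1}\langle v,X\rangle^2\big]\le H(M)\le2.$$
In particular, $X=0$ almost surely on $\{S=0\}$. Take $w=S^{(2-p)/4}$ and $Y=X/w$, with $0/0=0$. Then $\mathbb Ew^r=H(M)\le2$. ∎

*Proof of Lemma 2.* The case $\alpha=1$ is immediate, so let $r<\infty$. For a threshold $t$, split $X-\mu$ according to whether $w\le t$, and center both parts. Lemma 1 and the Cauchy–Schwarz inequality give
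$$b(m)\le\sqrt{2t^2/m}+2\sqrt{2\,\mathbb E[w^2\mathbf 1\{w>t\}]}.$$
Let $f$ be the decreasing rearrangement of $w^2$ on $(0,1]$, and put $\bar f(x)=\frac1x\int_0^xf$. Choose $t^2=\bar f(1/m)$. Then $\mathbb P\{w>t\}\le1/m$, so $\mathbb E[w^2\mathbf 1\{w>t\}]\le t^2/m$. Thus $b(m)\le5\sqrt{\bar f(1/m)/m}$.

Since $\bar f$ is nonincreasing and $r>2$, Hardy's inequality yields
$$\sum_j\big(2^{j/q}b(2^j)\big)^r\le5^r\sum_j2^{-j}\bar f(2^{-j})^{r/2}\le2\cdot5^r\int_0^1\bar f^{\,r/2}\le2\cdot5^r\Big(\frac r{r-2}\Big)^{r/2}\mathbb Ew^r.\qquad∎$$

**Lemma 8.** *In (M), $\mathbb E\|G\operatorname{diag}(a)\|\ge c\sqrt D\,\Phi(a)$. In (V) and (M), $\Phi((\sqrt{h_i})_i)\le C\,\mathbb E\|G\|$.*

*Proof.* In (M), put $P=(G^\top G)^{1/2}$. The matrices $G\operatorname{diag}(a)$ and $P\operatorname{diag}(a)$ have the same singular values. By rotation invariance, $\mathbb EP=\theta I$. Since $|G|^2\le\|G\|_{\rm op}\operatorname{tr}P$,
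$$N\theta\ge(\mathbb E|G|)^2/\,\mathbb E\|G\|_{\rm op}\ge cN\sqrt D.$$
Jensen's inequality proves the first claim, and $a=(1,\dots,1)$ gives the second.

In (V), the case $d<256$ is trivial. Otherwise $\|G\|\ge\Phi((\max_{j\in I_i}|G_j|)_i)$, and the $i$th maximum has mean at least $c\sqrt{h_i}$. Apply Jensen's inequality and (4). ∎

Define $X^\circ=X$ if $w\le7$, and $X^\circ=\mu$ otherwise. By Lemma 1,
$$\mathbb P\{X^\circ\ne X\}\le0.05,\qquad\mathbb E\langle v,X^\circ-\mu\rangle^2\le100|v|^2.\tag6$$

**Lemma 9.** *Let $\mathcal F$ be a finite class of functions, and let $\omega>0$ satisfy*
$$\max_f\mathbb E|f(X^\circ)|+\mathbb E\max_f\Big|\frac1n\sum_if(X_i^\circ)-\mathbb Ef(X^\circ)\Big|\le\omega.$$
*With probability at least $1-2e^{-n/200}$, every $f\in\mathcal F$ has $|\operatorname{median}_if(\tilde X_i)|\le200\omega$.*

*Proof.* Put $t=100\omega$ and $\phi(y)=\min\{1,(|y|/t-1)_+\}$. Symmetrization and contraction, with random signs $\sigma_i$, give
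$$\mathbb E\max_f\frac1n\sum_i\phi(f(X_i^\circ))\le\frac\omega t+\frac2t\,\mathbb E\max_f\frac1n\sum_i\sigma_if(X_i^\circ)\le\frac{5\omega}t=0.05.$$
The second inequality is desymmetrization. By the bounded differences inequality, the maximum exceeds $0.1$ with probability at most $e^{-n/200}$. By (6) and Hoeffding's inequality, the same bound applies to the event that $X_i\ne X_i^\circ$ for more than $0.1n$ indices.

We may assume $\eta\le0.1$. Outside these two events, each $f$ has $|f(\tilde X_i)|\le2t$ for at least $0.7n$ indices. ∎

## B Analyzing the Directional Estimates

*Proof of Lemma 3.* Fix $k$ and $v$. Before corruption, a bucket mean errs by more than $8b(2^{k_1-k})|v|$ with probability at most $1/8$. By Hoeffding's inequality, at least $3/8$ of the $2^{k+7}$ buckets do so with probability at most $e^{-16\cdot2^k}$. The adversary affects at most $\eta n\le2^k$ further buckets.

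Outside this event, the median errs by at most $8b(2^{k_1-k})|v|$. The total failure probability is at most $\sum_{k\ge k_0}e^{-2\cdot2^k}\le\delta/2$. Since $2^{k_1}>n/256$, we may take $\Lambda_k=128\cdot2^{(k_1-k)/q}b(2^{k_1-k})$ and apply Lemma 2. ∎

*Proof of Lemma 4.* By Markov's and Hoeffding's inequalities, with probability at least $1-\#\mathcal A\,e^{-n/8}$ we have $|z_u-\langle u,\mu\rangle|\le9$ for all $u$. Call an integer vector $z$ with this property admissible. Each of its entries has at most 19 possible values.

Fix $l$ and put $s=\sqrt{h_l/n}$, so that $\tau=18/s\ge18$ and $\sqrt l\,s\ge1/16$. We apply Lemma 9 to the functions
$$f_{v,z}(x)=\sum_uc_u(v)\psi_{z_u}(\langle u,x\rangle)-\langle v,\mu\rangle,\qquad v\in V_l,\ z\text{ admissible}.$$

Each clipping interval contains the interval of radius $\tau/2$ around $\langle u,\mu\rangle$. Clipping therefore changes $\langle u,x\rangle$ by at most $2\langle u,x-\mu\rangle^2/\tau$. By (6),
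$$\mathbb E|f_{v,z}(X^\circ)|\le10+2\sqrt l\cdot200/\tau\le C\sqrt l\,s.$$

Let $U_u$ be the largest deviation, over admissible $z_u$, of $\frac1n\sum_i\psi_{z_u}(\langle u,X_i^\circ\rangle)$ from its mean. The summands have variance at most $100$ and range $2\tau$. Bernstein's inequality gives
$$\mathbb P\{U_u>C_1ts\}\le38e^{-th_l}\qquad(t\ge1).$$
The empirical process in Lemma 9 is at most $\max_v\sum_u|c_u(v)|U_u$.

In (M), this is at most $2\sqrt l\max_uU_u$. Its mean is at most $C\sqrt l\,s$, because $\#\mathcal A\le e^{11h_l}$. In (V), it is at most $|U|_{(l)}$, and
$$\mathbb E|U|_{(l)}^2\le lC_1^2s^2+\sum_u\mathbb E(U_u^2-C_1^2s^2)_+\le Cs^2(l+de^{-h_l})\le Cls^2.$$

So Lemma 9 applies with $\omega=C\sqrt l\,s$. A union bound over $l\le N\le e^{h_1}$ completes the proof. ∎

## C Proof of Theorem 1

**Cases (V) and (M).** By (1) and Lemmas 3 and 4, with probability at least $1-\delta$ we have $F(\hat\mu)\le F(\mu)\le C$. Put $x=\hat\mu-\mu$. By (1), there is a sequence $\Lambda'$ with $\|\Lambda'\|_r\le C$ such that
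$$|x|_{(l_k)}\le\Lambda_k'(2^k/n)^{1/q}\quad(k_0\le k\le k_1),\qquad|x|_{(l)}\le C\sqrt{lh_l/n}\quad(lh_l>2^{k_1}).$$
We split $x^*$ into three parts and use $x_i^*\le|x|_{(i)}/\sqrt i$.

* The entries with $ih_i\le2^{k_0}$ have Euclidean norm at most $C\zeta$. They contribute at most $C\rho\zeta$.
* The entries with $ih_i>2^{k_1}$ satisfy $x_i^*\le C\sqrt{h_i/n}$. By Lemma 8 they contribute at most $C\,\mathbb E\|G\|/\sqrt n$.
* If $2^{k-1}<ih_i\le2^k$ with $k_0<k\le k_1$, then $x_i^*\le a_i(h_i/n)^{1/q}$, where $a_i=2\Lambda_k'i^{-1/r}$.

In the last part, two indices $i<i'$ with the same $k$ satisfy $i'/i<2h_i/h_{i'}\le2(1+\log(i'/i))$, so $i'<6i$. The sum of $1/i$ over each such class is thus at most $6$. Hence $\|a\|_r\le C$, and this part contributes at most $C\Gamma n^{-1/q}$. Neither the estimator nor the event depends on $\Phi$.

**Hilbertian norms.** Let $\|x\|=|Bx|$. After a rotation, $B$ is diagonal with entries $b_1\ge b_2\ge\dots$, padded with zeros. We claim that some estimator achieves
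$$|B(\hat\mu-\mu)|\le C\big(\|b\|_2/\sqrt n+\|b\|_q\,n^{-1/q}+b_1\zeta\big).\tag7$$

Split the coordinates into the block $[1,2^{k_0}]$, the blocks $(2^{k-1},2^k]$ for $k_0<k\le k_1$, and a tail. On the block ending at $2^k$, apply Lemma 3 to a $1/2$-net of the sphere and fit. The Euclidean error there is at most $4\Lambda_k(2^k/n)^{1/q}$. The first block contributes at most $Cb_1\zeta$. Since $2/r+2/q=1$, the other blocks contribute at most
$$4n^{-1/q}\Big(\sum_k\Lambda_k^2\,2^{2k/q}b_{2^{k-1}}^2\Big)^{1/2}\le4n^{-1/q}\|\Lambda\|_r\Big(\sum_k2^kb_{2^{k-1}}^q\Big)^{1/q}\le C\|b\|_q\,n^{-1/q}.$$

The restriction $B'$ of $B$ to the tail has operator norm at most $16\|b\|_2/\sqrt n$. Apply Lemma 9 to the functions $\langle B'v,x-\mu\rangle$, with $v$ in a $1/2$-net of the sphere. By (6) we may take $\omega=C\|b\|_2/\sqrt n$. Fitting to the medians of $\langle B'v,\tilde X_i\rangle$ proves (7).

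**Case (C).** Let $\mathcal K$ be the set of sums $\Sigma_1+\Sigma_2+\Sigma_3$ of positive semidefinite matrices with
$$\|\Sigma_1\|_{\rm op}\le1/n,\qquad\|\Sigma_2\|_{S_{r/2}}\le n^{-2/q},\qquad\operatorname{tr}\Sigma_3\le\zeta^2.$$
Let $\mathcal K^-$ be the closed convex set of symmetric matrices dominated by an element of $\mathcal K$. By (3), a centered Gaussian $Z$ with covariance in $\mathcal K^-$ has $\mathbb E\|Z\|^2\le3\Delta^2$.

Let $\mathcal C=\operatorname{conv}\{xx^\top:\|x\|=2\kappa\Delta\}$. By the cotype inequality, a covariance in $\mathcal C$ gives $\mathbb E\|Z\|^2\ge4\Delta^2$. So the compact convex set $\mathcal C$ is disjoint from $\mathcal K^-$. Separating them, we find a symmetric $W$, which we may scale so that
$$\sup_{\Sigma\in\mathcal K^-}\operatorname{tr}(W\Sigma)<\min_{\Sigma\in\mathcal C}\operatorname{tr}(W\Sigma)=4\kappa^2\Delta^2 .$$

The supremum is finite, so $W\succeq0$. Put $B=W^{1/2}$. The right side shows that $\|x\|\le|Bx|$ for all $x$. By Schatten duality, the left side equals $\|b\|_2^2/n+\|b\|_q^2n^{-2/q}+b_1^2\zeta^2$. Now (7) gives $\|\hat\mu-\mu\|\le C\kappa\Delta$. ∎

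## D Proof of Theorem 3

**Upper bound.** Choose sets $T_k$ attaining $\gamma=\gamma_{q,\beta}(T)$ within a factor of two. Let $\pi_kt$ be a nearest point of $T_k$ to $t$, and put $d_k(t)=|t-\pi_kt|$.

Let $W_k$ consist of $T_k$ and all the links $\pi_kt-\pi_{k-1}t$. Add a $1/2$-net of the sphere to $W_{k_1}$, which is allowed because $n\ge Cd$. On the event of Lemma 3, fitting on this net gives $x_0$ with $|x_0-\mu|\le C$. Define
$$\ell(t)=\hat\ell_{k_0}(\pi_{k_0}t)+\sum_{k_0<k\le k_1}\hat\ell_k(\pi_kt-\pi_{k-1}t)+\langle t-\pi_{k_1}t,x_0\rangle .$$
Since $|\pi_{k_0}t|\le2\rho$,
$$|\ell(t)-\langle t,\mu\rangle|\le C\rho\zeta+n^{-1/q}\sum_k\Lambda_k2^{k/q}\big(d_k(t)+d_{k-1}(t)\big)+Cd_{k_1}(t).$$
The exponents $r$ and $\beta$ are conjugate, so the sum is at most $C\gamma$. Also $d_{k_1}(t)\le C\gamma n^{-1/q}$. Fitting on $T$ finishes the argument.

**Lower bound.** Let $e_k$ be the infimal radius at which $2^{2^k}$ Euclidean balls cover $T$. A volume argument gives $e_{k+1}\le3\cdot2^{-2^k/d}e_k$. Using these covers as the sets $T_{k+1}$, we get
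$$\gamma\le C\rho+C(\log2d)^{1/\beta}\max_{2^k\le d}2^{k/q}e_k.$$
The terms with $2^k\le C$ are at most $C\rho$, so Lemma 5 covers them.

For the other terms we use the duality theorem of [AMS04]. Writing $\mathsf N$ for covering numbers, it states that $\log\mathsf N(K,B_2)\le C\log\mathsf N(B_2,cK^\circ)$ for every symmetric convex body $K$. Apply it to $K=(2/e_k)\operatorname{conv}(\pm T)$. We obtain a subset $\Theta$ of the Euclidean unit ball with $c2^k\le\log\#\Theta\le2^k$, whose points are $ce_k$-separated in $\|\cdot\|$. Lemma 7 with a single subspace gives $\mathfrak R\ge ce_k(2^k/n)^{1/q}$.

**The exponent.** Take integers $m_1,\dots,m_L$ with $m_{j+1}\ge2^qm_j$. Let $Q_j$ be a maximal $1/2$-separated subset of the unit sphere of $\mathbb R^{m_j}$, and put
$$T'=\big\{(m_j^{-1/q}v_j)_{j\le L}:v_j\in Q_j\big\}\subset\textstyle\bigoplus_j\mathbb R^{m_j}.$$
The associated norm is at least $\frac12\sum_jm_j^{-1/q}|x_j|$. Lemma 6 with $A=\bigoplus_j(Lm_j)^{-1/r}I$ gives
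$$\mathfrak R_{T'}\ge cL^{1/\beta}n^{-1/q}.\tag8$$
Now let $T_k$ consist of zero and the truncations of $T'$ to the blocks with $8m_j\le2^k$. This shows $\gamma_{q,\beta'}(T')\le CL^{1/\beta'}$ for every $\beta'\geq 1$. Since $\rho\le2$, letting $L\to\infty$ rules out every $\beta'>\beta$. ∎

## E Proof of Theorem 4

The construction uses the fact that the length of a mean is easier to estimate than the mean itself.

**Lemma 10.** *Fix $C_0,\theta>0$, and let $m$ be large enough. Put $\epsilon=(m/n)^{1/q}$. Suppose that $Z\in\mathbb R^m$ satisfies $\|\langle v,Z\rangle\|_{L_p}\le2|v|$ for all $v$, and $|\mathbb EZ|\le C_0\epsilon$. From $n\ge2$ samples one can estimate $|\mathbb EZ|$ within $\theta\epsilon$, with probability at least $1-\theta$.*

*Proof.* The computation (5) with $M=I/m$ gives $\mathbb E|Z|^p\le Cm^{p/2}$. For $R\ge1$, put $\tau=R\sqrt m\,(n/m)^{1/p}$ and $\bar Z=Z\mathbf 1\{|Z|\le\tau\}$. Hölder's and Markov's inequalities give $|\mathbb EZ-\mathbb E\bar Z|\le CR^{-\alpha}\epsilon$. Moreover,
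$$\mathbb E\langle v,\bar Z\rangle^2\le4\tau^{2-p}|v|^2,\qquad\mathbb E|\bar Z|^2\le C\tau^{2-p}m^{p/2},\qquad\tau^{2-p}/n=R^{2-p}m^{-p/2}\epsilon^2 .$$
Let $U$ be the average of $\langle\bar Z_i,\bar Z_j\rangle$ over $i\ne j$. Its mean is $|\mathbb E\bar Z|^2$, and
$$\operatorname{Var}U\le\frac4n\mathbb E\langle\bar Z,\mathbb E\bar Z\rangle^2+\frac4{n^2}\mathbb E\langle\bar Z_1,\bar Z_2\rangle^2\le C(1+C_0^2)R^2m^{-1/2}\epsilon^4 .$$
Choose $R$ large and then $m$ large, and return $\sqrt{U_+}$. ∎

**The two sets.** Keep $T'$ from Appendix D. Fix a power of two $J\ge2L^r$. Take the $m_j$ to be powers of two, each sufficiently large in terms of $L$, $J$ and its predecessors.

A *node* of level $j\le L$ is a sequence $\nu=(v_1,\dots,v_{j-1})\in Q_1\times\dots\times Q_{j-1}$. Its outgoing edges are labelled by $Q_j$. Give every node of level $j$ its own copy $E_\nu$ of $\mathbb R^{m_j}$, with all copies mutually orthogonal.

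To a path $(v_1,\dots,v_L)$ assign the vector whose component in $E_{(v_1,\dots,v_{j-1})}$ is $m_j^{-1/q}v_j$ for each $j$, and whose other components vanish. Let $T$ be the set of these vectors.

Both $T$ and $T'$ are indexed by paths, and corresponding vectors have equal length. If two paths first differ at level $j$, their distance in either set lies between $\frac12m_j^{-1/q}$ and $4m_j^{-1/q}$. By (8), it remains to show that $\mathfrak R_T\le Cn^{-1/q}$ for large $n$, with $C$ independent of $L$.

**The estimator.** Put $\epsilon_j=(m_j/n)^{1/q}$. We use three independent batches of $n$ samples, which affects only the constant. Each step fails with probability at most $1/300$.

1. *Make most nodes accurate.* At level $j$, take $1/2$-nets of the unit vectors supported on one node and of those supported on at most $J$ nodes. They have at most $e^{2m_j}$ and $e^{2Jm_j}$ elements. Apply Lemma 3 with $2^k=m_j$ and $2^k=Jm_j$, and fit both sets of constraints.

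   The resulting $x$ has $|x_\nu-\mu_\nu|\le C_1\epsilon_j$ at every node of level $j$. Its Euclidean error on any $J$ such nodes is at most $C_1J^{1/q}\epsilon_j$. So all but $J$ nodes of level $j$ have error at most $C_1J^{-1/r}\epsilon_j\le C_1\epsilon_j/L$.

2. *Find the inaccurate nodes.* Apply Lemma 10 to $X_\nu-x_\nu$ to estimate each $|x_\nu-\mu_\nu|$ within $\epsilon_j/L$. The union bound is possible because the number of nodes of level $j$ depends only on $m_1,\dots,m_{j-1}$.

   Mark a node if its estimate exceeds $(C_1+1)\epsilon_j/L$. At most $J$ nodes per level are marked. Every unmarked node has error at most $(C_1+2)\epsilon_j/L$.

3. *Refine the edges leading to them.* At most $JL^2$ edges $(\nu,v)$ lie on paths from the root to marked nodes. Estimate $\langle v,\mu_\nu\rangle$ on these edges by sample means. By (2) and Markov's inequality, all these errors are at most $CJL^2n^{-1/q}\le\epsilon_1/L$. On every other edge use $\langle v,x_\nu\rangle$.

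For $t\in T$, estimate $\langle t,\mu\rangle$ by summing the edge estimates along its path with weights $m_j^{-1/q}$. Every edge before the last marked node of the path was refined. The edge leaving that node costs at most $C_1n^{-1/q}$. Every later edge leaves an unmarked node, as does every edge of a path with no marked node.

So all edges but one cost at most $Cn^{-1/q}/L$, and the total error is at most $Cn^{-1/q}$. Fitting on $T$ gives $\mathfrak R_T\le Cn^{-1/q}$. Taking $L$ large completes the proof. ∎
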